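# Node Size and the Limits of Early Stopping in Tree Boosted Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long a tree boosted varying coefficient model can be trained before it fits the noise. We consider $L^2$ loss, Gaussian noise, $q$ coefficients, terminal nodes of at least $N$ observations, and boosting time $T$, the learning rate times the number of iterations. The governing quantity is $\theta=q\sqrt T/N$. For any splitting rule, the in-sample error is at most a constant times the sum of $\theta$ and its best earlier value. For CART grown to the node size limit on a nondegenerate design, the term $\theta$ is unavoidable when it is small. Both bounds hold up to constants for one effect modifier, and up to logarithms for any fixed number.

For a fixed nondegenerate model with one effect modifier, $N,T\to\infty$ and $N=o(n)$, the coefficients estimated with CART converge in probability if and only if $T=o(N^2)$. The theorem of Zhou and Hooker allows $o(\log n)$ iterations and requires $N\gtrsim n^{3/4+\eta}$.

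Mean square error has a different limit. In a linear regression example with $N$ polynomial in $n$ and $N\le T\le cN^2$, its worst case over splitting rules has exact order $T^{3/2}N^{-2}\log n$. It can thus diverge at $T=N^{4/3}$, while the coefficients still converge in probability.

## 1 Introduction

In this paper we ask how much regularization gradient boosting (Friedman, 2001) needs when it fits a varying coefficient model (VCM: Hastie and Tibshirani, 1993). The regression form of a VCM is
$$Y=f(X,Z)+\epsilon,\qquad f(X,Z)=X^T\beta(Z),$$
with *predictive covariates* $X=(1,X^1,\dots,X^p)$ and *action covariates*, or effect modifiers, $Z\in\mathbb R^d$. The tree boosted VCM of Zhou and Hooker (2019) updates each of the $q=p+1$ coefficients with its own decision tree on $Z$, for $B$ iterations at learning rate $\lambda$.

Their consistency theorem regularizes twice. Its condition (C2) requires terminal nodes of size $N\gtrsim n^{3/4+\eta}$, and its condition (C3) stops after $B=o(\log n)$ iterations. We show that node size and stopping act through one number,
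$$\theta=\frac{q\sqrt T}{N},\qquad T=\lambda B.$$
Under the Gaussian noise and design assumptions of Section 3.1 we prove three results.

1. **The rate of overfitting** (Theorems 3.1 and 3.2). No splitting rule adds more than order $\theta$ to the in-sample error, beyond a constant multiple of its best earlier value. While $\theta$ is small, CART grown to the node size limit does add this much once it has learned the signal. These statements lose logarithmic factors only when $d\ge2$, and they allow $q$ to grow with $n$.
2. **The limit for the coefficients** (Theorem 3.3). Take a fixed model with $d=1$, and let $N,T\to\infty$ with $N=o(n)$. Then these CART trees estimate $\beta$ consistently in probability exactly when $T=o(N^2)$, whatever the bounded function $\beta$.
3. **The limit for mean square error** (Theorem 4.1). The theorem of Zhou and Hooker covers all trees that meet its conditions. In that generality it cannot be extended to $T\asymp N^{4/3}(\log n)^{-2/3}$. Our counterexample is an ordinary linear model, and for that model the order is exact.

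At $N=n^{3/4+\eta}$ and fixed $\lambda$, the last two limits are $n^{3/2+2\eta}$ and $n^{1+4\eta/3}(\log n)^{-2/3}$ iterations.

### 1.1 Early Stopping and Boosting

Zhou and Hooker follow Bühlmann (2002) in comparing the sample iteration with a population iteration. Their bound on the gap grows geometrically, which forces logarithmic stopping. Zakrisson and Lindholm (2024) discuss in-sample convergence of a cyclic variant and note that out-of-sample consistency is harder.

Other boosting algorithms are known to tolerate polynomially many iterations. Zhang and Yu (2005) restrict the step sizes, and Bartlett and Traskin (2007) stop AdaBoost after $n^{1-\varepsilon}$ iterations. These are sufficient conditions. Our Lemma 3.1 follows the latter paper in bounding the size of an ensemble through the decrease of its training loss.

Sharp analyses exist for linear smoothers and kernels (Bühlmann and Yu, 2003; Wei et al., 2017), and for high dimensional linear models (Su et al., 2026; Tiomoko, 2026). In particular, variance of order $\sqrt T$ is familiar from first order smoothing splines. Greedy trees have no fixed spectrum to which those calculations apply. We know of no earlier matching bounds in terms of their node size.

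### 1.2 Trees and Variation

Node size is better understood without boosting. Wager and Walther (2015) prove uniform concentration over trees with large nodes. Chetverikov et al. (2026) show that random forests on one covariate are inconsistent when the node size is fixed.

We treat ensembles as functions of bounded variation, as do Dombry and Duchamps (2021), Schuler et al. (2022), and Ki and Guntuboyina (2026). Our decomposition of the noise resembles those used for total variation penalties (Mammen and van de Geer, 1997; Dalalyan et al., 2017). The link between such classes and Gaussian small ball probabilities is due to Kuelbs and Li (1993) and Blei et al. (2007). Our logarithmic exponent is the one Bass (1988) found for the Brownian sheet. The main new ingredients are a lower bound on the gain of a CART tree (Lemma 3.3) and the construction of Section 4.

Section 2 defines the algorithm. Section 3 states the bounds and the consistency threshold, and Section 4 gives the counterexample. Section 5 concludes. All proofs are in the appendix.

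## 2 Tree Boosted VCM with a Node Size Limit

### 2.1 Notations

Superscripts $j=0,\dots,p$ index coefficients, with $x^0=1$. The sample $(x_i,z_i,y_i)_{i\le n}$ is i.i.d. We write $\langle u,w\rangle_n=n^{-1}\sum_iu_iw_i$, with norm $\|\cdot\|_n$, and $|\cdot|$ for the Euclidean norm. Rectangles are products of intervals $(a,b]$.

"With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change between occurrences. They depend on $d,\kappa,K$ below and, in statements about a fixed model, on that model.

### 2.2 Boosting Framework

Write $F_b(x,z)=x^T\hat\beta_b(z)$ and $r_b=y-F_b$. With $L^2$ loss the algorithm is as follows.

- **(B1)** Set $\hat\beta_0=0$.
- **(B2)** For each $j$, build a tree $t_b^j$ on $z$. Its terminal values are the node averages of the pseudo-gradients $x_i^jr_{b,i}$.
- **(B3)** Set $\hat\beta_{b+1}^j=\hat\beta_b^j+\lambda t_b^j$.

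A tree is *admissible* if every terminal node holds at least $N$ observations, and every split is axis parallel and lies midway between adjacent observations of its node. The splits may depend on the data in any way. By *CART* (Breiman et al., 1984) we mean the following admissible rule, which has no depth limit.

- **(D1)** A node with fewer than $2N$ observations is terminal.
- **(D2)** Any other node takes the split that most reduces the sum of squares, among those leaving at least $N$ observations on each side. Ties are broken arbitrarily.

We track the training loss, the gain of the trees, and the in-sample error:
$$L_b=\|r_b\|_n^2,\qquad g_b^2=\sum_j\|t_b^j\|_n^2,\qquad E_b=\|F_b-f\|_n^2.$$
With $\mathbb E_*$ the expectation over an independent test point $(X^*,Z^*)$, the mean square error and its truncation are
$$R_b=\mathbb E_*(F_b-f)^2,\qquad \bar R_b=\mathbb E_*\min\{1,(F_b-f)^2\}.$$

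## 3 Overfitting Asymptotics

### 3.1 Assumptions

Fix $d$ and $\kappa,K>0$.

- **(E1)** $X\in\{1\}\times[-1,1]^p$, $Z\in(0,1]^d$ and $\mathbb Ef^2\le K$. The noise $\epsilon$ is standard normal and independent of $(X,Z)$.
- **(E2)** $Z$ has a density between $\kappa$ and $1/\kappa$. The eigenvalues of $\Sigma(z)=\mathbb E[XX^T\mid Z=z]$ are at least $\kappa$. For unit vectors $u$, $\mathbb E[e^{(u^TX)^2/K}\mid Z]\le2$.

The distribution and $p$ may depend on $n$. We speak of a *fixed model* when they do not and $\beta$ is bounded and measurable. The last requirement of (E2) is then automatic for a suitable $K$.

Throughout the paper (E1) holds, the trees are admissible, and the deterministic tuning parameters satisfy
$$\lambda\le1/q,\qquad T\ge1,\qquad N\to\infty,\qquad N=o(n).$$
The bound on $\lambda$ is that of Zhou and Hooker. Unlike them, we take the noise variance to be constant. Note that $\theta\ge q/N$, so $n\theta\to\infty$. We put
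$$\omega=(\log n)^{3(d-1)/2},$$
which equals $1$ when $d=1$.

### 3.2 Decomposing the Ensemble

Let $\gamma=\sum_kc_k\mathbf e_{j_k}1_{Q_k}$ be a finite sum, where the $\mathbf e_j$ are the coordinate vectors of $\mathbb R^q$ and the $Q_k$ are rectangles. Its scaled variation is
$$v(\gamma)=\frac{\sqrt q}{n}\inf\sum_k|c_k|,$$
with the infimum over all such representations. The first lemma says that variation has to be paid for with training loss.

**Lemma 3.1.** *For $b'\le b\le B$,*
$$L_b-L_{b+1}\ge\lambda g_b^2,\qquad v(\hat\beta_b-\hat\beta_{b'})\le\theta\sqrt{L_{b'}-L_b}.$$

The second says that fitting noise requires variation.

**Lemma 3.2.** *Condition on the covariates and let $a>0$. There is a random variable $U\ge0$ with $\mathbb Ee^{nU^2/4}\le e^{Cna^2}$ such that, for all $\gamma$,*
$$|\langle\epsilon,x^T\gamma\rangle_n|\le U\|x^T\gamma\|_n+\omega v(\gamma)/a.$$
*In particular $\mathbb EU\le Ca$, and $U\le Ca$ w.h.p. if $na^2\to\infty$.*

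The third says that CART cannot slow down near the truth. A small gain means that the residuals have small partial sums inside many nodes. The noise does not have this property, so the fit must already contain some of it.

**Lemma 3.3.** *Assume (E2) and use CART. There are $c_1,C_1>0$ with the following property. If the deterministic number $e>0$ satisfies $C_1q\omega/N\le e^2\le c_1$, then w.h.p., for all $b\ge0$,*
$$E_b\le e^2\quad\Longrightarrow\quad g_b\ge\frac{c_1q}{Ne}.$$

### 3.3 Upper and Lower Bounds

**Theorem 3.1.** *The following hold simultaneously for all admissible tree sequences.*

*(a) W.h.p., for all $b'\le b\le B$,*
$$E_b+(L_{b'}-L_b)\le C\,(E_{b'}+\theta\omega).$$

*(b) $\max_{b\le B}(\bar R_b-E_b)_+=O_p(\sqrt{\theta\omega})$.*

**Theorem 3.2.** *Assume (E2), use CART, and let $\theta\omega\le c$.*

*(a) W.h.p., for all $b\le B/2$,*
$$E_b+E_B\ge c\,\theta/\omega^5,$$
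*and $E_b\le\theta\omega$ implies $L_b-L_B\ge c\,\theta/\omega$.*

*(b) If $\beta=0$ and $\theta\le(\log n)^{-9d}$, then $R_B\ge\theta(\log n)^{-9d}$ w.h.p.*

For $d=1$ and $E_{\min}=\min_{b\le B/2}E_b$, the two theorems give
$$c\theta-E_{\min}\le E_B\le C(\theta+E_{\min}).$$
So once the signal has been learned, the error has exact order $\theta$. When $\beta=0$ we have $E_0=0$, and we can describe the whole path.

**Corollary 3.2.1.** *Assume (E2), use CART, and let $d=1$, $\beta=0$ and $q\le cN$. Then w.h.p.*
$$c\min\Big\{1,\frac{q\sqrt T}N\Big\}\le E_B\le C\min\Big\{1,\frac{q\sqrt T}N\Big\}.$$

The time needed to overfit is therefore $(N/q)^2$, the square of the node size per coefficient.

### 3.4 Consistency

We call $\hat\beta_B$ *consistent* if $\hat\beta_B(Z^*)-\beta(Z^*)\to0$ in probability. This is the notion in the corollary of Zhou and Hooker.

**Theorem 3.3.** *Consider a fixed model satisfying (E2), and let $T\to\infty$.*

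*(a) Suppose that $T=o(N^2/\omega^2)$ and $\min_{b\le B}E_b=o_p(1)$. Then $\hat\beta_B$ is consistent. If also $d=1$ and $T=o(N/\log n)$, then $R_B=o_p(1)$. The hypothesis on $\min_bE_b$ holds whenever the largest diameter of a terminal node tends to zero in probability.*

*(b) Let $d=1$ and use CART. Then $\hat\beta_B$ is consistent if and only if $T=o(N^2)$. If $\liminf T/N^2>0$, then w.h.p. $\mathbb E_*\min\{1,|\hat\beta_B-\beta|\}$ exceeds a positive constant.*

Part (a) must assume that the trees make progress, since admissible trees need not split at all. Condition (C4) of Zhou and Hooker serves the same purpose. Part (b) needs no such assumption, and it allows $N$ to grow arbitrarily slowly.

## 4 An Example with Hidden Spikes

The training loss sees $\hat\beta(z_i)$ only through $x_i^T\hat\beta(z_i)$. If $x_i^1$ is nearly zero, the slope can be very large around $z_i$ at almost no cost. We use this to separate mean square error from consistency.

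Let $p=d=1$, and let $Z\sim\mathrm{Unif}(0,1]$ and $X^1\sim\mathrm{Unif}[-1,1]$ be independent. Let $\beta\in\mathbb R^2$ be a fixed constant vector. Build the intercept trees by CART and the slope trees as follows.

- **(S1)** Before boosting, sort the sample by $z$. Cut it into groups of $5N$ consecutive points, leaving fewer than $5N$ at the left end. Number each group $1,\dots,5N$. In each group choose a *pivot* $k\in(3N,4N]$ that has $|x_k^1|\le N^{-1/2}$ and lies at distance at least $(\log N)/(16n)$ from both neighbors. If there is none, take $k=4N$.
- **(S2)** At each iteration and in each group, let $m(s)$ and $m_+$ be the mean slope pseudo-gradients over $s<i<k$ and over $k<i\le5N$. Choose the integer $s\in[N,2N]$ that maximizes $|m(s)-m_+|$.
- **(S3)** Form the terminal nodes $\{i\le s\}$, $\{s<i<k\}$ and $\{i>k\}$. Add the pivot to whichever of the last two has the larger mean. Add the ungrouped points to the leftmost node of the tree.

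All terminal nodes hold between $N$ and $7N$ points. By Theorem 3.3(a), this rule is consistent whenever $T\to\infty$ and $T=o(N^2)$.

**Theorem 4.1.** *In this model let $N\ge n^\eta$ for a fixed $\eta>0$, and let $N\le T\le cN^2$. Then w.h.p.*
$$c\,\frac{T^{3/2}\log n}{N^2}\le\sup R_B\le C\,\frac{T^{3/2}\log n}{N^2},$$
*where the supremum is over admissible tree sequences and the constants depend on $\beta$ and $\eta$. The rule (S1)–(S3) attains the lower bound.*

For $N^{4/3}\le T=o(N^2)$, this rule has consistent coefficients while $R_B\to\infty$ in probability.

With $\beta\ne0$ and their node size, the example meets every condition of Zhou and Hooker except (C3). In particular, their population remainder stays linear in $x$ with constant coefficients. The ratio in their (C4) then does not depend on the rectangle, so every tree sequence satisfies (C4). Hence their mean square theorem fails if (C3) is relaxed to allow $T\asymp N^{4/3}(\log n)^{-2/3}$.

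The effect requires a predictive covariate. If $p=0$, the fit is constant on the nearest neighbor cell of each $z_i$. These cells have length $O(\log n/n)$, so $R_B\le CE_B\log n$ w.h.p.

## 5 Conclusion

Node size, stopping time and the number of coefficients regularize a tree boosted VCM through $q\sqrt T/N$. With one action covariate, CART loses consistency exactly at $T\asymp N^2$. Other admissible rules can lose mean square consistency near $N^{4/3}$.

Three questions remain. For $d\ge2$ our bounds differ by logarithms, and we have not proved out-of-sample inconsistency. We do not know whether CART itself forms spikes before time $N^2$. Finally, our upper bounds cover CART with a depth limit, but our lower bounds do not.

## A Proofs

Besides elementary concentration inequalities, we use four published results. Here $\epsilon$ is standard Gaussian in $\mathbb R^n$. The last two can be found in van der Vaart and Wellner (1996).

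- *Gaussian correlation* (Royen, 2014). For closed convex sets $\mathcal K_k$ symmetric about the origin, $P(\epsilon\in\bigcap_k\mathcal K_k)\ge\prod_kP(\epsilon\in\mathcal K_k)$.
- *Maurey's inequality* (Maurey, 1991). For closed $\mathcal K$ and Euclidean distance, $\mathbb E\exp\{\mathrm{dist}(\epsilon,\mathcal K)^2/4\}\le1/P(\epsilon\in\mathcal K)$.
- *Sudakov minoration.* If $h_1,\dots,h_m$ are $\delta$-separated in $\|\cdot\|_n$, then $\mathbb E\max_k\langle\epsilon,h_k\rangle_n\ge c\delta\sqrt{(\log m)/n}$.
- *The entropy integral.* Suppose a class of $[0,1]$-valued functions has $\|\cdot\|_n$-covering numbers at most $e^{H(\delta)}$ on every sample. Then the expected largest gap between sample and population means is at most $Cn^{-1/2}(1+\int_0^1\sqrt{H(\delta)}\,d\delta)$.

### A.1 Proof of Lemma 3.1

Node averaging is an orthogonal projection, so $\langle r_b,x^jt_b^j\rangle_n=\|t_b^j\|_n^2$. Since $|x|^2\le q\le1/\lambda$,
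$$L_b-L_{b+1}=2\lambda g_b^2-\lambda^2\Big\|\sum_jx^jt_b^j\Big\|_n^2\ge\lambda g_b^2.$$
The calculation applies to any residual vector. So, for given partitions, the linear map $r_b\mapsto r_{b+1}$ is a contraction.

The absolute terminal values of an admissible tree $t$ sum to at most $N^{-1}\sum_i|t(z_i)|\le(n/N)\|t\|_n$. By Cauchy–Schwarz over $j$ and then over iterations,
$$v(\hat\beta_b-\hat\beta_{b'})\le\frac qN\sum_{k=b'}^{b-1}\lambda g_k\le\frac qN\sqrt{T\,(L_{b'}-L_b)}.\qquad\square$$

### A.2 Proof of Lemma 3.2

Rank the points in each coordinate of $z$, breaking ties arbitrarily, and let $k=\lceil\log_2n\rceil+1$. A *tube* is the set of points whose ranks in coordinates $2,\dots,d$ lie in prescribed dyadic intervals. We order it by the first coordinate. For $d=1$ the only tube is the whole sample.

Each point lies in $k^{d-1}$ tubes. The points of any rectangle form a disjoint union of at most $(2k)^{d-1}$ runs, each consecutive in some tube.

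Put $s=\sqrt q\,\omega/a$ and $s'=s/(2(2k)^{d-1})$. Let $\mathcal K$ consist of the $u\in\mathbb R^n$ such that, for every tube and every $j$, all initial sums of $x_i^ju_i$ lie in $[-s',s']$. For $u\in\mathcal K$, every rectangle sum of $x_i^ju_i$ is at most $s$ in absolute value. Hence
$$|\langle u,x^T\gamma\rangle_n|\le\omega v(\gamma)/a.$$

In a tube of $m$ points, the initial sums of $x_i^j\epsilon_i$ are distributed as a Brownian motion $W$ observed at times in $[0,m]$. Stopping the martingale $\cos(\pi W_t/(2s'))\,e^{\pi^2t/(8s'^2)}$ at the exit from $(-s',s')$ gives
$$P\Big(\sup_{t\le m}|W_t|\le s'\Big)\ge e^{-\pi^2m/(8s'^2)}.$$
Gaussian correlation over all tubes and all $j$ now yields
$$P(\epsilon\in\mathcal K)\ge\exp\{-\pi^2qnk^{d-1}/(8s'^2)\}\ge e^{-Cna^2}.$$
Take $U=\min_{u\in\mathcal K}\|\epsilon-u\|_n$. Maurey's inequality gives the moment bound. Writing $\epsilon=(\epsilon-u)+u$ at the minimizer gives the stated inequality. The last two assertions follow from the inequalities of Jensen and Markov. $\square$

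### A.3 Proof of Lemma 3.3

Condition on $z_1,\dots,z_n$, whose coordinates are almost surely distinct. Fix an integer $\ell$ with $q\le\ell\le c_2N/\omega$, where $c_2\le1/8$ is a small constant.

*Step 1: every tree has many disjoint windows.* Call a node large if it has at least $3N$ points, and small otherwise. For large $n$ the root is large, and by (D1) all terminal nodes are small. The maximal small nodes partition the sample, so they have at least $n/(6N)$ distinct parents.

For each such parent $A$, choose a small child. Order $A$ along its split coordinate, starting from the side of that child. There are $2d$ possible orderings, so at least $n/(12dN)$ parents share one. Keep only these, making all choices by a fixed convention. The *window* of $A$ consists of its points in positions $N+1,\dots,2N$.

The windows are disjoint. Indeed, let $A'\subsetneq A$ both be kept. Since $A'$ is large, it avoids the chosen child of $A$, which contains the first $N$ points of $A$. So the window of $A'$ lies beyond position $2N$ of $A$.

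*Step 2: block systems.* In each window select a run of $N'=\lfloor N/2\rfloor$ consecutive points. If $d\ge2$, take the first $N'$ points. If $d=1$, take a cell of the fixed division of the sorted sample into runs of length $N'$; every window contains one.

Cut each run, in increasing coordinate order, into $\lfloor N'/(2\ell)\rfloor$ *blocks* of $2\ell$ consecutive points. The resulting *system* has between $cn/\ell$ and $n/\ell$ disjoint blocks. For a block $I$, let $h_I$ be $1$ on its first half, $-1$ on its second half, and $0$ elsewhere.

The family of possible systems depends only on the $z_i$, and it has at most $e^{C\omega n/N}$ members. For $d=1$ there are at most $2^{n/N'}$. For $d\ge2$, a tree has at most $2n/N$ nodes, each either terminal or labelled by a coordinate and a rank. This gives at most $(dn+1)^{2n/N}$ systems.

*Step 3: CART bounds the residual contrasts.* Consider a kept node $A$ of $t_b^j$, and let $G(A)$ be the reduction in sum of squares at its split. Center the pseudo-gradients within $A$, and let $S_k$ be the sum of the first $k$ of them.

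For $N\le k\le2N$, rule (D2) allows the split after position $k$. Therefore
$$G(A)\ge\frac{|A|\,S_k^2}{k(|A|-k)}\ge\frac{S_k^2}{2N}.$$
For a block $I$ in the window, $\sum_ih_I(i)x_i^jr_{b,i}$ is, up to sign, a second difference of these $S_k$. So it is at most $4\sqrt{2NG(A)}$ in absolute value.

There are at most $N/(4\ell)$ blocks per window and at most $n/N$ windows. Also $\sum_AG(A)\le n\|t_b^j\|_n^2$. Cauchy–Schwarz gives
$$\sum_I|\langle r_b,x^jh_I\rangle_n|\le\frac{\sqrt2\,N}{\ell}\,\|t_b^j\|_n.\tag{1}$$

*Step 4: the noise contrasts are large.* Fix $j$ and a system. The variables $\xi_I=\sum_ih_I(i)x_i^j\epsilon_i$ are independent, with $\mathbb E\xi_I^2\ge2\kappa\ell$ and $\mathbb E\xi_I^4\le12\ell^2$. By the Paley–Zygmund inequality, $P(\xi_I^2\ge\kappa\ell)\ge\kappa^2/12$. By Hoeffding's inequality,
$$\sum_I|\langle\epsilon,x^jh_I\rangle_n|\ge c/\sqrt\ell\tag{2}$$
outside an event of probability $e^{-cn/\ell}$.

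If $c_2$ is small, a union bound shows that (2) holds for all systems with probability at least $1-e^{-n/N}$. By Markov's inequality, w.h.p. this happens for at least half of the indices $j$.

*Step 5: a test vector.* Choose a system for each $j$ and a sign $\sigma_{j,I}$ for each of its blocks. Put $w=\sum_{j,I}\sigma_{j,I}x^jh_I$. Then $w_i=x_i^Tu_i$ with $u_i\in\{0,\pm1\}^q$, so (E2) gives
$$\mathbb E\exp\Big\{\sum_iw_i^2/(Kq)\Big\}\le2^n.$$
There are at most $\exp(Cq\omega n/N+qn/\ell)\le e^{Cn}$ choices. Hence w.h.p. $\|w\|_n\le C\sqrt q$ for all of them.

At iteration $b$, use the systems of the trees $t_b^j$ and the signs of $\langle\epsilon,x^jh_I\rangle_n$. Since $\epsilon=r_b+(F_b-f)$, (1) and (2) give
$$\frac{cq}{\sqrt\ell}\le\langle\epsilon,w\rangle_n\le\frac{\sqrt{2q}\,N}{\ell}\,g_b+C\sqrt{qE_b}.$$
Thus, for some $c_3>0$, w.h.p. and for all $b$,
$$c_3\sqrt{q/\ell}\le\sqrt{E_b}+Ng_b/\ell.$$
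Take $\ell=\lfloor c_3^2q/(4e^2)\rfloor$, which lies in the permitted range for suitable $c_1,C_1$. The left side is then at least $2e$. So $E_b\le e^2$ implies $g_b\ge e\ell/N\ge c_3^2q/(8Ne)$. $\square$

### A.4 Proof of Theorem 3.1

(a) Put $h=F_b-F_{b'}$ and $\Delta=L_{b'}-L_b$. Since $r_{b'}=\epsilon-(F_{b'}-f)$, Lemmas 3.1 and 3.2 show that w.h.p., for all $b'\le b\le B$,
$$\Delta+\|h\|_n^2=2\langle r_{b'},h\rangle_n\le2\big(Ca+\sqrt{E_{b'}}\big)\|h\|_n+\frac{2\omega\theta}{a}\sqrt\Delta.\tag{3}$$
Here $a$ is any deterministic number with $na^2\to\infty$. Take $a^2=\theta\omega$. Cauchy–Schwarz gives $\Delta+\|h\|_n^2\le C(E_{b'}+\theta\omega)$. Finally, $E_b\le2E_{b'}+2\|h\|_n^2$.

(b) Let $\mathcal F=\{x^T\gamma:v(\gamma)\le\tau\}$, which is bounded on any sample. For $h_0\in\mathcal F$, Lemma 3.2 gives
$$\mathbb E\sup_{h\in\mathcal F,\ \|h-h_0\|_n\le\delta}\langle\epsilon,h-h_0\rangle_n\le\inf_{a>0}\Big(Ca\delta+\frac{2\omega\tau}a\Big)\le C\sqrt{\omega\tau\delta}.$$
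By Sudakov minoration, this ball of $\mathcal F$ is covered by $\exp(Cn\omega\tau/\delta)$ balls of radius $\delta/2$ centered in $\mathcal F$. Iterating over the radii $2\delta,4\delta,\dots$ shows that $\mathcal F$ has entropy at most $Cn\omega\tau/\delta$ at scale $\delta$.

The map $h\mapsto\min\{1,(h-f)^2\}$ is 2-Lipschitz. By the entropy integral, the sample and population means of these functions differ uniformly by $O_p(n^{-1/2}+\sqrt{\omega\tau})$. For $h=F_b$ the sample mean is at most $E_b$. The claim follows because $v(\hat\beta_b)\le\theta\sqrt{L_0}$, $L_0=O_p(1)$ and $n\theta\to\infty$. $\square$

### A.5 Proof of Theorem 3.2 and Corollary 3.2.1

(a) There is nothing to prove unless $E_b\le\theta\omega$. In that case Theorem 3.1(a) gives $E_k\le e^2:=C\theta\omega$ for $b\le k\le B$, and we may take $C\ge C_1$. Lemma 3.3 applies because $\theta\ge q/N$ and $\theta\omega$ is small. With Lemma 3.1 it gives
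$$\Delta:=L_b-L_B\ge\frac T2\cdot\frac{c_1^2q^2}{N^2e^2}\ge\delta,\qquad\delta:=c\theta/\omega.$$
Apply (3) to the pair $(b,B)$ with $a=4\omega\theta/\sqrt\delta\ge\sqrt{\theta\omega}$. Its last term is at most $\Delta/2$, so $\delta/2\le Ca\|F_B-F_b\|_n$. Therefore
$$2(E_b+E_B)\ge\|F_B-F_b\|_n^2\ge c\delta^2/a^2\ge c\theta/\omega^5.$$

(b) We need a version of Lemma 3.2 with the Lebesgue norm $\|\gamma\|_2$. Put $\Lambda=(\log n)^{d+1}$. We claim that if $q/n\le a^2\le1$, then w.h.p., for all $\gamma$,
$$\langle\epsilon,x^T\gamma\rangle_n\le\Lambda\big(a\|\gamma\|_2+v(\gamma)/a\big).\tag{4}$$

Let $\ell=q/a^2\in[1,n]$ and $M=\lceil\log_2(n/\ell)\rceil$. Let $\mathsf A_m$ average a function of one variable over dyadic intervals of length $2^{-m}$. Put $\mathsf D_0=\mathsf A_0$ and $\mathsf D_m=\mathsf A_m-\mathsf A_{m-1}$. The usual hyperbolic cross projection
$$\Pi=\sum_{m_1+\dots+m_d\le M}\mathsf D_{m_1}\otimes\dots\otimes\mathsf D_{m_d}$$
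has rank at most $2^M(M+1)^d$.

Let $\varphi$ run over an orthonormal basis of its range. Then $\sum_{j,\varphi}\langle x^j\epsilon,\varphi\rangle_n^2$ has mean at most $Ca^2(\log n)^d$. By Markov's inequality and Cauchy–Schwarz, w.h.p. $\langle\epsilon,x^T\Pi\gamma\rangle_n\le\Lambda a\|\gamma\|_2$ for all $\gamma$.

For the remainder, group the omitted indices by the first $k$ with $m_1+\dots+m_k>M$. This gives
$$\mathrm{Id}-\Pi=\sum_{k=1}^d\ \sum_{m_1+\dots+m_{k-1}\le M}\mathsf D_{m_1}\otimes\dots\otimes\mathsf D_{m_{k-1}}\otimes(\mathrm{Id}-\mathsf A_{M-m_1-\dots-m_{k-1}})\otimes\mathrm{Id}^{\otimes(d-k)}.$$
Both $\mathsf D_m$ and $\mathrm{Id}-\mathsf A_m$ map an interval indicator to a combination of at most four interval indicators, with lengths at most $2^{-m}$ and coefficients in $[-1,1]$. So for any rectangle $Q$, the function $(\mathrm{Id}-\Pi)1_Q$ combines at most $C(\log n)^{d-1}$ rectangles of volume at most $\ell/n$, with coefficients in $[-1,1]$.

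W.h.p. every rectangle of such volume holds at most $C(\ell+\log n)$ points. To see this, enlarge it to the grid of mesh $1/n$ and use Bernstein's inequality with a union bound. Rectangles cut out at most $(n+1)^{2d}$ subsets of the sample, and $q\le n$. A Gaussian union bound therefore bounds all sums of $x_i^j\epsilon_i$ over these small rectangles by $C\sqrt\ell\log n$. Hence
$$\langle\epsilon,x^T(\mathrm{Id}-\Pi)\gamma\rangle_n\le C(\log n)^dv(\gamma)/a,$$
which proves (4).

Now let $\beta=0$. Part (a) with $b=0$ gives $\Delta=L_0-L_B\ge\delta$. Use (4) with $a=4\Lambda\theta/\sqrt\delta$, which is in the permitted range for large $n$. Then
$$\Delta\le2\langle\epsilon,F_B\rangle_n\le2\Lambda a\|\hat\beta_B\|_2+\Delta/2.$$
It follows that $R_B\ge\kappa^2\|\hat\beta_B\|_2^2\ge c\theta/(\Lambda^4\omega^3)\ge\theta(\log n)^{-9d}$ for large $n$. $\square$

*Proof of the corollary.* The upper bound follows from Theorem 3.1(a) with $b'=0$, together with $E_B\le4L_0$. Let $c_*$ be the threshold for $\theta$ in Theorem 3.2. That theorem gives the lower bound when $\theta\le c_*$.

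If $\theta>c_*$, let $B'$ be the last iteration with $q\sqrt{\lambda B'}/N\le c_*$. Provided $q\le c_*N/2$, this ratio is at least $c_*/2$ and $\lambda B'\ge1$. So w.h.p.
$$c\le L_0-L_{B'}\le L_0-L_B\le2\|\epsilon\|_n\sqrt{E_B}.\qquad\square$$

### A.6 Proof of Theorem 3.3

We first prove two lemmas. Both concern a fixed model satisfying (E2).

**Lemma A.1.** *Suppose that $T\to\infty$ and that the largest terminal node diameter is $o_p(1)$. If $d\ge2$, suppose also that $N/\log n\to\infty$. Then $\min_{b\le B/2}E_b=o_p(1)$.*

*Proof.* Let $\zeta_i$ be independent, centered and uniformly sub-Gaussian given the $z_i$. Let $\mathsf P$ range over the node averaging operators of admissible trees. Then
$$\sup_{\mathsf P}\|\mathsf P\zeta\|_n^2=\begin{cases}O_p(1/N),&d=1,\\O_p(\log n/N),&d\ge2.\end{cases}\tag{5}$$
For $d\ge2$ this is a union bound over the subsets cut out by rectangles.

For $d=1$, cut the sorted sample into runs of $N$ points, the last possibly shorter. Let $M_I$ be the largest absolute initial sum of $\zeta$ in run $I$. A terminal node $A$ meets at most $3|A|/N$ runs, and a run meets at most two terminal nodes. Hence $n\|\mathsf P\zeta\|_n^2\le(24/N)\sum_IM_I^2$. Doob's inequality gives (5).

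Let $\mathsf P_k$ apply the averaging of the tree $t_k^j$ to component $j$. For any fixed bounded function $\psi$ of $z$, we have $\max_k\|\mathsf P_k\psi-\psi\|_n=o_p(1)$. This is clear for uniformly continuous $\psi$. It extends to bounded $\psi$ by approximation in $L^2$ and the law of large numbers.

Put $\phi_b=(\mathrm{Id}-\lambda\Sigma)^b\beta$ and $r_b^*=\epsilon+x^T\phi_b$, so that $r_0^*=r_0$. The two recursions are
$$r_{k+1}=r_k-\lambda x^T\mathsf P_k(xr_k),\qquad r_{k+1}^*=r_k^*-\lambda x^T\Sigma\phi_k.$$
The contraction property from A.1 gives
$$\|r_b-r_b^*\|_n\le\sqrt q\,\lambda\sum_{k<b}\big\|\mathsf P_k(x\epsilon)+\mathsf P_k(xx^T\phi_k)-\Sigma\phi_k\big\|_n.\tag{6}$$

Fix $S>0$ and let $b=\lceil S/\lambda\rceil$, which is eventually at most $B/2$. Expanding $\phi_k$ binomially, for $k<b$ we get
$$\|\mathsf P_k(xx^T\phi_k)-\Sigma\phi_k\|_n\le\sum_{m\ge0}\frac{S^m}{m!}\max_{k'}\|\mathsf P_{k'}(xx^T\Sigma^m\beta)-\Sigma^{m+1}\beta\|_n.$$
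Each maximum is $o_p(1)$, by (5) applied to $(xx^T-\Sigma)\Sigma^m\beta$ and by the approximation property applied to $\Sigma^{m+1}\beta$. Each is also at most $2q^{m+1}\sup|\beta|$. So the series is $o_p(1)$, and by (5) so is the right side of (6). Thus
$$\sqrt{E_b}=\|r_b-\epsilon\|_n\le\sqrt q\,e^{-\kappa S}\sup|\beta|+o_p(1).$$
Since $S$ is arbitrary, the lemma follows. $\square$

**Lemma A.2.** *Let $d=1$ and $N/\log n\to\infty$. Divide $(0,1]$ into $\lfloor n/(C_0\log n)\rfloor$ equal intervals $W$, with $C_0$ a large constant. Put*
$$\Omega(\gamma)=\frac{\log n}n\sum_W\sup_{z,z'\in W}|\gamma(z)-\gamma(z')|^2.$$
*W.h.p., for all bounded measurable $\gamma$, all admissible tree sequences and all $b'\le b$,*
$$\|\gamma\|_2^2\le C\|x^T\gamma\|_n^2+C\,\Omega(\gamma),\qquad\Omega(\hat\beta_b-\hat\beta_{b'})\le\frac{4\lambda(b-b')\log n}N\,(L_{b'}-L_b).$$

*Proof.* By the inequalities of Chernoff and Hoeffding, w.h.p. each $W$ holds at most $C\log n<N$ points and has $\sum_{z_i\in W}x_ix_i^T\succeq c(\log n)\,\mathrm{Id}$. So for $z\in W$,
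$$c(\log n)|\gamma(z)|^2\le2\sum_{z_i\in W}(x_i^T\gamma(z_i))^2+C(\log n)\sup_{z'\in W}|\gamma(z)-\gamma(z')|^2.$$
Integrating over $z$ gives the first inequality.

Each tree has at most one jump in each $W$. The squares of all jumps of a tree $t$ sum to at most $4n\|t\|_n^2/N$. Cauchy–Schwarz over the iterations and Lemma 3.1 give the second inequality. $\square$

*Proof of part (a).* Theorem 3.1 gives $E_B=o_p(1)$ and $\bar R_B=o_p(1)$. For $u\in\mathbb R^q$,
$$\min\{1,(x^Tu)^2\}\ge\frac{(x^Tu)^2}{\max\{1,q|u|^2\}}.$$
Conditioning on $Z^*$ gives $\mathbb E_*\min\{1,|\hat\beta_B-\beta|^2\}\le(q/\kappa)\bar R_B$, which proves consistency.

Now let $d=1$ and $T=o(N/\log n)$. Apply Lemma A.2 to $\gamma=\hat\beta_B-\tilde\beta$, with $\tilde\beta$ uniformly continuous. Both $\Omega(\hat\beta_B)$ and $\Omega(\tilde\beta)$ are $o_p(1)$. So
$$R_B\le C\,\mathbb E|\beta(Z)-\tilde\beta(Z)|^2+o_p(1),$$
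and the first term can be made arbitrarily small.

The last assertion is Lemma A.1. Its condition for $d\ge2$ holds because $1\le T=o(N^2/\omega^2)$. $\square$

*Proof of part (b).* CART terminal nodes hold fewer than $2N=o(n)$ points. By the Glivenko–Cantelli theorem and (E2), their lengths tend to zero uniformly. Sufficiency therefore follows from part (a).

For necessity, pass to a subsequence on which $\theta\ge\theta_0>0$, with $\theta_0$ below the threshold of Theorem 3.2. Let $B'\le B$ be the last iteration with $q\sqrt{\lambda B'}/N\le\theta_0$. This ratio tends to $\theta_0$.

By Lemma A.1, some $b\le B'/2$ has $E_b=o_p(1)$, and hence $L_b=\|\epsilon\|_n^2+o_p(1)$. Theorem 3.2(a) then gives a constant $\delta>0$ such that w.h.p.
$$L_B\le L_{B'}\le\|\epsilon\|_n^2-\delta.$$
With $u_i=(F_B-f)(x_i,z_i)$, this implies
$$\delta\le\frac1n\sum_i(2\epsilon_iu_i-u_i^2)\le\frac1n\sum_i(2|\epsilon_i|+\epsilon_i^2)\min\{1,|u_i|\}.$$
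Apply Cauchy–Schwarz and $|u_i|\le\sqrt q\,|\hat\beta_B(z_i)-\beta(z_i)|$. For some constant $\alpha>0$, w.h.p.
$$\frac1n\sum_i\min\{1,|\hat\beta_B(z_i)-\beta(z_i)|\}\ge6\alpha.$$

It remains to pass to a test point. Splits lie at midpoints, so $\hat\beta_B$ is constant on the nearest neighbor cell of each $z_i$. A cell is shorter than $\rho/n$ only if another point lies within $2\rho/n$, which has probability at most $4\rho/\kappa$. Moving one point changes at most five cells. With $\rho=\kappa\alpha/8$, the bounded differences inequality shows that w.h.p. at most $\alpha n$ cells are this short.

Choose a uniformly continuous $\tilde\beta$ with $\mathbb E|\beta(Z)-\tilde\beta(Z)|\le\kappa\rho\alpha^2/2\le\alpha$. W.h.p. the last display holds with $\tilde\beta$ in place of $\beta$ and $4\alpha$ in place of $6\alpha$. So at least $2\alpha n$ points have $|\hat\beta_B(z_i)-\tilde\beta(z_i)|\ge2\alpha$.

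At least $\alpha n$ of their cells have length at least $\rho/n$. All cells shrink uniformly, so w.h.p. $|\hat\beta_B-\tilde\beta|\ge\alpha$ throughout these cells. Therefore
$$\mathbb E_*\min\{1,|\hat\beta_B-\beta|\}\ge\kappa\rho\alpha^2/2\quad\text{w.h.p.}\qquad\square$$

### A.7 Proof of Theorem 4.1

Here $\Sigma=\mathrm{diag}(1,1/3)$, $\theta=2\sqrt T/N\ge N^{-1/2}$, and $L_0\le C$ w.h.p.

*The signal is learned quickly.* The vectors $\Sigma\phi_k$ in (6) are constant in $z$, so node averaging leaves them unchanged. By (5), the summands of (6) are $O_p(N^{-1/2})$, uniformly in $k$ and over admissible sequences.

Let $b_0=\lceil3(\log N)/\lambda\rceil$, which is eventually at most $B/2$. Then $|\phi_{b_0}|\le|\beta|/N$, so $E_{b_0}=O_p((\log N)^2/N)$. This is at most $\theta$ w.h.p. By Theorem 3.1(a), w.h.p. all admissible sequences satisfy
$$\max_{b_0\le b\le B}E_b\le C\theta,\qquad L_{b_0}-L_B\le C\theta.\tag{7}$$

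*Upper bound.* Apply Lemma A.2 to $\hat\beta_B-\beta$, splitting the ensemble at $b_0$. This gives
$$R_B\le C\theta+\frac{C\log n}N(\log N+T\theta)\le\frac{CT^{3/2}\log n}{N^2}.$$

*Pivots exist.* Represent the $n+1$ spacings of the $z_i$ as independent standard exponentials divided by their sum. The sum is at most $2n$ w.h.p. A point then qualifies as a pivot if its two adjacent exponentials exceed $(\log N)/8$ and $|x^1|\le N^{-1/2}$. This has probability $N^{-3/4}$.

Each group has $\lfloor N/2\rfloor$ independent candidates, so it has none that qualifies with probability at most $e^{-cN^{1/4}}$. Since $N\ge n^\eta$, w.h.p. every group has a qualifying pivot.

*The jumps are large.* Let $J_{\Gamma,b}$ be the maximum in (S2) for group $\Gamma$ at iteration $b$. Put $\ell=\lfloor c'/\theta\rfloor\le N/2$, with $c'$ a small constant. Once $c'$ is fixed, we can make $\ell$ as large a constant as we wish by decreasing the constant in $T\le cN^2$.

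Cut positions $N+1,\dots,2N$ of every group into $\lfloor N/(2\ell)\rfloor$ blocks of length $2\ell$. These blocks depend only on the $z_i$, so the argument for (2) applies to them with $j=1$. For $b\ge b_0$, (7) gives
$$\sum_I|\langle F_b-f,x^1h_I\rangle_n|\le\sqrt{E_b}\le C\sqrt\theta.$$
If $c'$ is small, this is at most half of the bound in (2). Hence $\sum_I|\langle r_b,x^1h_I\rangle_n|\ge c/\sqrt\ell$.

On the other hand, for $N\le s\le2N$ the sums $\sum_{s<i<k}(x_i^1r_{b,i}-m_+)$ are at most $3NJ_{\Gamma,b}$ in absolute value. Each $n\langle r_b,x^1h_I\rangle_n$ is a second difference of these sums, so it is at most $12NJ_{\Gamma,b}$ in absolute value. Summing over blocks,
$$\sum_\Gamma J_{\Gamma,b}\ge\frac{cn\sqrt\ell}{N^2},\qquad b_0\le b<B.\tag{8}$$

*The jumps accumulate.* For the pivot $k$ of $\Gamma$, define the linear functional
$$H_\Gamma(t)=2t(z_k)-t(z_{k-1})-t(z_{k+1}).$$
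For $t=t_b^1$, it is the value on the pivot's node minus the value on the adjacent node.

Let $\rho_\Gamma^2=N^{-1}\sum_{i\in\Gamma}r_{b,i}^2$. The two means in (S2) are at most $\rho_\Gamma$ in absolute value. So is the pivot's pseudo-gradient, because $|x_k^1|\le N^{-1/2}$. Adding the pivot thus changes a node mean by at most $2\rho_\Gamma/N$. By (S3),
$$H_\Gamma(t_b^1)\ge J_{\Gamma,b}-2\rho_\Gamma/N$$
at every iteration. Cauchy–Schwarz gives $\sum_\Gamma\rho_\Gamma\le(n/N)\sqrt{L_0}$. Sum over iterations and use (8). For $\ell$ large enough,
$$\sum_\Gamma H_\Gamma(\hat\beta_B^1)\ge\frac{Tn}{N^2}\big(c\sqrt\ell-C\big)\ge\frac{cTn\sqrt\ell}{2N^2}.$$

In each group, one of the three values of $\hat\beta_B^1$ entering $H_\Gamma$ is at least $|H_\Gamma(\hat\beta_B^1)|/4$ in absolute value. It is taken on a nearest neighbor cell of length at least $(\log N)/(32n)$. There are at most $n/N$ groups, so Cauchy–Schwarz gives
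$$R_B\ge\frac13\int_0^1(\hat\beta_B^1)^2\ge\frac{c\log N}n\cdot\frac Nn\Big(\sum_\Gamma H_\Gamma(\hat\beta_B^1)\Big)^2\ge\frac{c\,T^2\ell\log N}{N^3}.$$
Since $\ell\ge cN/\sqrt T$ and $\log N\ge\eta\log n$, the lower bound follows. $\square$
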